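# On the gain from the choice of the weight in the Chebyshev–Halley means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro and Hernández averaged the Halley and Chebyshev methods with weights $\alpha$ and $1-\alpha$, and ranked the resulting iterations by a scalar majorant. We compare their true errors on a fixed equation. For holomorphic operators between Banach spaces with Kantorovich constant $h\le 1/10$, we bound the largest error over a set of weights from below, at every step, in terms of the error of any other weight. For intervals of weights the bound is asymptotically sharp as $h\to0$, already in dimension two. The continuous uniform limits, as $h\to0$, of the normalized error as a function of $\alpha$ are exactly the normalized continuous logarithmic potentials of mass at most one. In particular, every strict ranking of finitely many weights occurs. We also give a quadratic system in the plane which, from a suitable starting point, is solved in finitely many steps for a set of weights that is dense in an interval.

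*Mathematics Subject Classification:* 65J15, 65H10, 31A15.

*Key words and phrases:* Chebyshev's method, Halley's method, lower error bounds, logarithmic potential, R-order.

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1}$$

where $F$ is a twice differentiable map from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. Put $d=-F'(x)^{-1}F(x)$ and $L=-F'(x)^{-1}F''(x)(d,\cdot)$. Ezquerro and Hernández [4] studied the iterations $x_{\alpha,0}=x_0$, $x_{\alpha,n+1}=\Phi_\alpha(x_{\alpha,n})$, where

$$\Phi_\alpha(x)=x+d+\frac12Ld+\frac{\alpha}{4}L^2\Big(I-\frac12L\Big)^{-1}d \tag{2}$$

and $-15<\alpha<2$. Here $\Phi_0$ is Chebyshev's method, $\Phi_1$ is Halley's method, and $\Phi_\alpha=\alpha\Phi_1+(1-\alpha)\Phi_0$.

Their Theorem 2.5 places the error of a scalar majorizing sequence between multiples of $\theta^{3^n}$ and $(\sqrt{2-\alpha}\,\theta)^{3^n}$, where $\theta$ is the ratio of the roots of the majorizing polynomial. On this basis they prefer Halley's method to Chebyshev's, and the weights in $(1,2)$ to both.

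This suggests two questions about the true errors for a given $F$ and $x_0$. How much can a recommended range of weights gain over another weight? Which functions of $\alpha$ can take the place of $\sqrt{2-\alpha}$?

The earlier comparisons known to us do not answer them.

- Majorant theorems, such as [4], [6] and [9], give upper bounds for the error.
- For a scalar equation, the classical error constant [12] is affine in $\alpha$. For systems it is replaced by a trilinear map (see [5]), whose iterates must then be understood.
- Dynamical and experimental studies, such as [1] and [2], treat scalar equations.

We work in complex Banach spaces, which covers real polynomial systems by complexification. We assume the Kantorovich conditions on a ball, with constant $h\le1/10$. The results are as follows.

First, Theorem 2.1 gives a lower bound at every step, in any dimension. For example, suppose that Chebyshev's convergence factor is at least a fixed multiple of $h$. Then the weights in $[1,2]$ cannot improve it uniformly by a factor larger than $1+\sqrt2+o(1)$ as $h\to0$. The formula $\sqrt{2-\alpha}$ suggests the factor $\sqrt2$, but a system of two cubic equations attains $1+\sqrt2$ in the limit (Theorem 3.1).

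Second, Theorem 3.2 determines all continuous limiting error profiles. They are the logarithmic potentials of measures of mass at most one, and the profile behind the ranking in [4] is the potential of a unit mass at $2$.

Third, all weights outside a set of capacity zero have the same R-order (Theorem 2.3). The example in Section 4 shows that the exceptional set can be dense in an interval, even for a quadratic operator.

The lower bound comes from letting $\alpha$ be complex. Its proof follows the classical two-constants and Bernstein–Walsh arguments [11]. Describing rates of attraction, and their dependence on parameters, by subharmonic functions is a standard idea in holomorphic dynamics; see Hubbard and Papadopol [7] and DeMarco [3].

## 2. A comparison theorem and lower error bounds

By a *problem* we mean an operator $F$, a point $x_0$ and constants $M,\beta,\eta$ such that:

(I) $X$ and $Y$ are complex Banach spaces and $F$ is holomorphic in $\Omega$.

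(II) $F'(x_0)^{-1}$ exists, $\|F'(x_0)^{-1}\|\le\beta$ and $0<\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

(III) The ball $B(x_0,3\eta)$ lies in $\Omega$, and $\|F''(x)\|\le M$ in $\Omega$.

(IV) $0<h=M\beta\eta\le1/10$.

By Kantorovich's theorem [8], equation (1) has a solution $x^*$ with

$$\|x^*-x_0\|\le\frac{2\eta}{1+\sqrt{1-2h}}\le1.06\,\eta .$$

Put $W=[-15,2]$ and

$$\delta_n(\alpha)=\log\frac{\|x_0-x^*\|}{\|x_{\alpha,n}-x^*\|},\qquad m_n=\min_{W}\delta_n .$$

Thus $\delta_n$ measures the number of digits gained in $n$ steps, and it may be infinite. The R-order [10] of $\{x_{\alpha,n}\}$ is $\liminf_n\delta_n(\alpha)^{1/n}$. The *convergence factor* of a compact set $E\subset W$ is

$$\Theta(E)=\limsup_{n\to\infty}\ \max_{\alpha\in E}\|x_{\alpha,n}-x^*\|^{1/3^n},$$

and we write $\Theta(\gamma)=\Theta(\{\gamma\})$.

We use the following facts from [11, Chapters 3 and 5], where $\operatorname{cap}$ denotes logarithmic capacity.

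(P1) Let $E$ be compact, with positive capacity and equilibrium probability measure $\nu$. Then
$$g_E(z)=\int\log|z-w|\,d\nu(w)-\log\operatorname{cap}E$$
is nonnegative in $\mathbb C$ and harmonic outside $E$. For $E=[a,b]$ it is continuous, vanishes on $E$, and equals
$$g_E(z)=2\log\max_\pm\big|\sqrt t\pm\sqrt{t-1}\big|,\qquad t=\frac{b-z}{b-a}.$$

(P2) A compact set $E\subset\mathbb R$ has Lebesgue measure at most $4\operatorname{cap}E$.

(P3) The function $E\mapsto1/\log(17/\operatorname{cap}E)$ is countably subadditive on the Borel subsets of $W$.

(P4) If subharmonic functions $V_j$ are locally uniformly bounded above, then the upper semicontinuous regularization of $\limsup_jV_j$ is subharmonic.

**Theorem 2.1.** *Assume* (I)–(IV). *Let $E\subset W$ be compact and of positive capacity, and put*

$$\lambda_E=\log\frac{h^{-2}-15}{\operatorname{cap}E}.$$

*Then, for all $n\ge1$,*

$$\delta_n(\gamma)\ \ge\ \Big(1-\frac{g_E(\gamma)}{\lambda_E}\Big)\min_{\alpha\in E}\delta_n(\alpha) \tag{3}$$

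*whenever $\gamma\in\mathbb C$, $|\gamma|<h^{-2}$ and $g_E(\gamma)<\lambda_E$. These conditions hold for every $\gamma\in W$.*

In other words, some weight in $E$ has relative error at least that of $\gamma$ raised to the power $\lambda_E/(\lambda_E-g_E(\gamma))$. For the proof we need convergence on a disc of complex weights of radius $h^{-2}$.

**Lemma 2.2.** *If $|\alpha|\le h^{-2}$, all iterates are defined and*
$$\|x_{\alpha,n+1}-x^*\|\le\tfrac45\|x_{\alpha,n}-x^*\|.$$
*Each $x_{\alpha,n}$ is holomorphic in $\alpha$ in a neighbourhood of this closed disc.*

*Proof.* Let $e=\|x-x^*\|\le\|x_0-x^*\|$. Then $\|x-x_0\|\le2.12\eta$, so the Banach lemma gives $\|F'(x)^{-1}\|\le\beta/0.788$. Hence $M\|F'(x)^{-1}\|e\le1.35h$. Taylor's formula at $x$ yields

$$\|x+d-x^*\|\le\tfrac12M\|F'(x)^{-1}\|e^2\le0.07e .$$

Therefore $\|d\|\le1.07e$ and $\|L\|\le1.45h\le0.145$. By (2),

$$\|\Phi_\alpha(x)-x^*\|\le\Big(0.07+0.08+\frac{1.45^2\cdot1.07}{4\cdot0.9275}\Big)e\le\frac45e .$$

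The map $(\alpha,x)\mapsto\Phi_\alpha(x)$ is holomorphic on the open set where it is defined, so the last assertion follows by induction. □

*Proof of Theorem 2.1.* The logarithm of the norm of a holomorphic Banach-valued function is subharmonic, if we allow the constant $-\infty$. Indeed, it is upper semicontinuous, and by the Hahn–Banach theorem it is a supremum of logarithms of moduli of scalar holomorphic functions. So Lemma 2.2 shows that $-\delta_n$ is subharmonic near the disc $|z|\le h^{-2}$ and negative on it.

Take a finite $s$ with $0\le s\le\min_E\delta_n$. The function

$$V=-\delta_n+s\,(1-g_E/\lambda_E)$$

is subharmonic in $\{|z|<h^{-2}\}\setminus E$. On the outer circle, (P1) gives $g_E\ge\lambda_E$, so $V\le0$ there. At points of $E$ we have $\limsup V\le0$, because $-\delta_n$ is upper semicontinuous and $g_E\ge0$. The maximum principle gives $V\le0$.

Letting $s$ increase to $\min_E\delta_n$ proves (3) for $\gamma\notin E$. For $\gamma\in E$ the inequality is immediate. Finally, for $\gamma\in W$, (P1) gives

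$$g_E(\gamma)\le\log(17/\operatorname{cap}E)<\lambda_E . \tag{4}$$

This completes the proof. □

We now deduce three limits on what the choice of the weight can achieve.

**Theorem 2.3.** *Assume* (I)–(IV).

(a) *Fix $E$ as in Theorem 2.1, $\gamma\in W$ and $c>0$. Uniformly over all problems with $\Theta(\gamma)\ge ch$,*
$$\Theta(E)\ge\big(e^{-g_E(\gamma)/2}-o(1)\big)\,\Theta(\gamma)\qquad(h\to0).$$

(b) *If $n\ge1$, $m_n<\infty$ and $\tau>0$, then the set*
$$E_{n,\tau}=\{\alpha\in W:\ \delta_n(\alpha)\ge(1+\tau)m_n\}$$
*has capacity at most $17(20h^2)^\tau$ and Lebesgue measure at most $68(20h^2)^\tau$.*

(c) *All weights in $W$ outside a set of capacity zero have the same R-order, which is the least R-order occurring in $W$.*

*Proof.* (a) Write $g=g_E(\gamma)$. Dividing (3) by $3^n$ and taking lower limits gives $\Theta(E)\ge\Theta(\gamma)^{\lambda_E/(\lambda_E-g)}$. Hence

$$\Theta(E)/\Theta(\gamma)\ge(ch)^{g/(\lambda_E-g)}.$$

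The right side tends to $e^{-g/2}$, since $\lambda_E=2\log(1/h)+O(1)$.

(b) The set $E=E_{n,\tau}$ is compact, and we may suppose that its capacity is positive. Put

$$A=\log\frac{h^{-2}-15}{17},\qquad D=\log\frac{17}{\operatorname{cap}E},$$

so that $\lambda_E=A+D$. Choose $\gamma\in W$ with $\delta_n(\gamma)=m_n$. By (3) and (4), $1\ge(1+\tau)A/(A+D)$, that is, $D\ge\tau A$. Condition (IV) gives $e^{-A}\le20h^2$. This proves the capacity bound, and (P2) gives the other bound.

(c) If some $m_n$ is infinite, then all the R-orders are infinite. Otherwise (b) gives $\operatorname{cap}E_{n,n^2}\le17\cdot5^{-n^2}$. By (P3) and the convergence of $\sum n^{-2}$, the weights that lie in infinitely many $E_{n,n^2}$ form a set of capacity zero.

Every other weight satisfies $m_n\le\delta_n(\alpha)<(1+n^2)m_n$ for large $n$. Its R-order is therefore $\liminf_n m_n^{1/n}$, and no weight in $W$ has a smaller one. □

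## 3. Sharpness and the possible error profiles

The operators in the next two theorems are polynomial maps of $\mathbb C^k$, with the maximum norm, of the form

$$F(x)=x+Q(x,x)+C(x). \tag{5}$$

Here $Q\ne0$ is symmetric bilinear and $C$ is homogeneous of degree three. We start from $x_0=\varepsilon w$, with $\|w\|=1$.

Take the unit ball as $\Omega$, and put $M=\sup_\Omega\|F''\|$, $\beta=2$ and $\eta=2\varepsilon$. For small $\varepsilon>0$, conditions (I)–(IV) hold with $x^*=0$ and $h=4M\varepsilon$. The hypotheses of [4, Theorem 2.1] also hold for small $\varepsilon$, on any fixed compact set of weights in $(-15,2)$.

The first theorem shows that the constants of Section 2 cannot be improved for any interval.

**Theorem 3.1.** *Let $E=[a,b]\subset W$ with $a<b$, and let $\gamma\in W\setminus E$. For $x=(u,v)$ define $F$ by* (5), *with*

$$Q(x,x)=(u^2+v^2,\ 2uv),$$
$$C(x)=(2-b)(u^3+3uv^2,\ 3u^2v+v^3)+(b-a)(3uv^2,\ v^3),$$

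*and let $x_0=(\varepsilon,\varepsilon)$. As $\varepsilon\to0$, the quotient $\Theta(\gamma)/h$ has a positive limit and*

$$\Theta(E)/\Theta(\gamma)\to e^{-g_E(\gamma)/2}.$$

*Moreover, for each $c<1$ and all sufficiently small $\varepsilon$, inequality* (3) *with $c\,g_E(\gamma)$ in place of $g_E(\gamma)$ fails for all large $n$.*

For $E=[1,2]$ and $\gamma=0$ we have $e^{g_E(0)/2}=1+\sqrt2$, and the extremal system is

$$F(u,v)=(u+u^2+v^2+3uv^2,\ v+2uv+v^3).$$

The second theorem describes the whole dependence on the weight. For a problem and an index $n\ge1$ with $m_n<\infty$, define the *profile*

$$U_n(\alpha)=\log(h^{-2})\Big(1-\frac{\delta_n(\alpha)}{m_n}\Big).$$

It is an increasing function of the error $\|x_{\alpha,n}-x^*\|$, and $\max_WU_n=0$.

**Theorem 3.2.** *Let $U:W\to\mathbb R$ be continuous, with $\max_WU=0$. The following statements are equivalent.*

(a) *There are a constant $c$ and a positive Borel measure $\mu$ on $\mathbb C$, of mass at most one, such that*
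$$U(\alpha)=c+\int\log\frac{|\alpha-w|}{\max(1,|w|)}\,d\mu(w),\qquad\alpha\in W. \tag{6}$$

(b) *For each $\sigma>0$ there is a finite-dimensional problem of the form* (5), *with $h<\sigma$, such that $\max_W|U_n-U|<\sigma$ for all large $n$.*

(c) *$U$ is the uniform limit on $W$ of profiles, at arbitrary indices, of a sequence of problems in arbitrary complex Banach spaces with $h\to0$.*

We begin with two lemmas. The first is the usual error equation.

**Lemma 3.3.** *For $F$ as in* (5), *uniformly in $\alpha\in W$,*

$$\Phi_\alpha(x)=P_\alpha(x)+O(\|x\|^4),\qquad P_\alpha(x)=(2-\alpha)Q(x,Q(x,x))-C(x).$$

*Consequently, if $P_\alpha^p$ denotes the $p$-th iterate of $P_\alpha$, then for fixed $p$*

$$x_{\alpha,p}=\varepsilon^{3^p}\big(P_\alpha^p(w)+O(\varepsilon)\big). \tag{7}$$

*Proof.* Write $x^{[2]}=Q(x,x)$ and $x^{[3]}=Q(x,x^{[2]})$. We have $F'(x)x-F(x)=x^{[2]}+2C(x)$ and $F'(x)^{-1}=I-2Q(x,\cdot)+O(\|x\|^2)$. Up to terms of order four, this gives

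$$x+d=x^{[2]}-2x^{[3]}+2C(x),$$
$$\tfrac12Ld=-x^{[2]}+4x^{[3]}-3C(x),\qquad \tfrac14L^2(I-\tfrac12L)^{-1}d=-x^{[3]}.$$

Substitution in (2) proves the first formula. Formula (7) follows by induction and homogeneity. □

The second lemma builds a system that multiplies prescribed linear functions of $\alpha$ along a ternary tree.

**Lemma 3.4.** *Let $p\ge1$, $m=(3^p-1)/2$, $a_1,\dots,a_m\in\mathbb C\setminus W$ and $q(\alpha)=\prod_j(a_j-\alpha)$. There are a system* (5) *and a unit vector $w$ such that, for all sufficiently small $\varepsilon$,*

$$\Big|3^{-n}\log\|x_{\alpha,n}\|-\log\varepsilon-3^{-p}\log|q(\alpha)|\Big|\le3^{-p}\qquad(n\ge p,\ \alpha\in W). \tag{8}$$

*Proof.* Number the vertices of the complete ternary tree of depth $p$ from $1$ to $3m+1$, so that the children of $j\le m$ are $3j-1$, $3j$ and $3j+1$. The unknowns are $u_1,\dots,u_{3m+1}$ and $v_1,\dots,v_m$. The corresponding components of $F$ are

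$$\begin{aligned}
F_{u_j}&=u_j+2u_{3j-1}v_j+(2-a_j)u_{3j-1}u_{3j}u_{3j+1} &&(j\le m),\\
F_{u_j}&=u_j &&(j>m),\\
F_{v_j}&=v_j+u_{3j}u_{3j+1} &&(j\le m),
\end{aligned}$$

except that we add the term $-u_1^3$ to $F_{u_1}$. Let $w$ have $u_j=1$ at the leaves $j>m$, and all other coordinates zero.

If all $v_j$ vanish, then $Q(x,x)$ has only $v$-components, namely $u_{3j}u_{3j+1}$. So $P_\alpha$ preserves the subspace $v=0$. On this subspace it sends the leaf coordinates to zero and acts on the others by

$$u_j\mapsto(a_j-\alpha)u_{3j-1}u_{3j}u_{3j+1},$$

with the additional term $u_1^3$ when $j=1$. Starting from $w$, each application moves the support one level towards the root. Writing $x=(u_1,x')$, we obtain $P_\alpha^p(w)=(q(\alpha),0)$.

The variable $u_1$ does not occur in $Q$, and it occurs in $C$ only through $-u_1^3$. Hence, on the whole space,

$$\|P_\alpha(x)-(u_1^3,0)\|\le K\|x'\|^3,$$

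with $K$ independent of $\alpha\in W$. Choose $\rho\in(0,1)$ with $K\rho^2\le1/8$. If $x$ is small and lies in the cone $\|x'\|\le\rho|u_1|$, Lemma 3.3 gives

$$\|\Phi_\alpha(x)-(u_1^3,0)\|\le\tfrac14\rho|u_1|^3 .$$

Thus $\Phi_\alpha(x)$ lies in the same cone, and $\frac34\|x\|^3\le\|\Phi_\alpha(x)\|\le\frac54\|x\|^3$.

Since $q$ has no zero in $W$, formula (7) puts $x_{\alpha,p}$ in the cone for small $\varepsilon$. Taking logarithms and summing a geometric series, we find that the left side of (8) is at most $3^{-p}\big(O(\varepsilon)+\frac12\log\frac43\big)$. □

*Proof of Theorem 3.1.* Put $\kappa=\sqrt{b-a}$ and $t=(b-\alpha)/(b-a)$. Since $Q(x,Q(x,x))=(u^3+3uv^2,\ 3u^2v+v^3)$, we have

$$P_\alpha(u,v)=\kappa^2\big(tu^3+3(t-1)uv^2,\ 3tu^2v+(t-1)v^3\big).$$

The linear forms $\xi_\pm=\kappa(\sqrt t\,u\pm\sqrt{t-1}\,v)$ therefore satisfy

$$\xi_\pm\circ P_\alpha=\xi_\pm^3. \tag{9}$$

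Fix $\alpha\in W\setminus\{a,b\}$. Then $|x|=\max_\pm|\xi_\pm(x)|$ is a norm. By (9) and Lemma 3.3, $|\Phi_\alpha(x)|=|x|^3(1+O(|x|))$. By (P1), $|x_0|=\kappa\varepsilon e^{g_E(\alpha)/2}$. Taking logarithms and summing, we get

$$\lim_{n\to\infty}\|x_{\alpha,n}\|^{1/3^n}=\kappa\varepsilon\,e^{g_E(\alpha)/2}\,(1+O(\varepsilon)). \tag{10}$$

This norm degenerates at $a$ and $b$, so a uniform bound on $E$ needs a separate argument. For $a<\alpha<b$ write $t=\cos^2\psi$, with $0<\psi<\pi/2$. By (9),

$$P_\alpha^p(1,1)=\kappa^{3^p-1}\Big(\frac{\cos3^p\psi}{\cos\psi},\ \frac{\sin3^p\psi}{\sin\psi}\Big).$$

Since $3^p$ is odd, both quotients have modulus at most $3^p$. By continuity and (7), for fixed $p$ and small $\varepsilon$,

$$\|x_{\alpha,p}\|\le2\cdot3^p\kappa^{-1}(\kappa\varepsilon)^{3^p}\qquad(\alpha\in E).$$

Choose $K\ge1$ with $\|\Phi_\alpha(x)\|\le K^2\|x\|^3$ for small $x$ and all $\alpha\in W$. Then $K\|x_{\alpha,n}\|\le(K\|x_{\alpha,p}\|)^{3^{n-p}}$ for $n\ge p$, and so

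$$\Theta(E)\le(2K3^p/\kappa)^{1/3^p}\kappa\varepsilon .$$

As $p$ is arbitrary, $\Theta(E)\le(1+o(1))\kappa\varepsilon$. Formula (10) at the midpoint of $E$ gives the reverse inequality. Together with (10) at $\gamma$, this proves the assertions about $\Theta$.

Finally, put $A=\log(1/(\kappa\varepsilon))$, so that $\lambda_E=2A+O(1)$. We have shown that

$$\limsup_{n\to\infty}\frac{\delta_n(\gamma)}{\min_E\delta_n}\le\frac{A-\frac12g_E(\gamma)+o(1)}{A-o(1)}=1-\frac{g_E(\gamma)-o(1)}{\lambda_E}.$$

Since $g_E(\gamma)>0$, the last assertion follows. □

*Proof of Theorem 3.2.* Clearly (b) implies (c).

*(a) implies (b).* For $r>0$ put

$$k_r(\alpha,w)=\log\frac{\sqrt{|\alpha-w|^2+r^2}}{\max(1,|w|)},\qquad k_r(\alpha,\infty)=0 .$$

This kernel is continuous on the product of $W$ and the Riemann sphere. By monotone convergence and Dini's theorem, $c+\int k_r(\cdot,w)\,d\mu(w)$ tends to $U$ uniformly on $W$ as $r\downarrow0$.

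Complete $\mu$ to a probability measure by an atom at $\infty$. This measure is a weak limit, as $m\to\infty$, of averages of $m$ unit masses at finite points. For fixed $r$, the corresponding integrals of $k_r$ converge uniformly in $\alpha\in W$. Also, for real $\alpha$,

$$\sqrt{|\alpha-w|^2+r^2}=|\alpha-a|,\qquad a=\operatorname{Re}w+i\sqrt{(\operatorname{Im}w)^2+r^2}\notin\mathbb R .$$

Take $m=(3^p-1)/2$ and note that $2\cdot3^{-p}=(1-3^{-p})/m$. It follows that for each $s>0$ there are $p$ with $3^{-p}\le s$, a polynomial $q$ as in Lemma 3.4 and a constant $c'$ such that

$$\big|2\cdot3^{-p}\log|q|+c'-U\big|\le s\quad\text{on }W.$$

Use the system of Lemma 3.4, and put $A=\log(1/\varepsilon)+c'/2$. By (8), for small $\varepsilon$ and all large $n$,

$$\big|3^{-n}\delta_n-A+\tfrac12U\big|\le2s\quad\text{on }W.$$

Since $\max_WU=0$, this gives

$$|3^{-n}m_n-A|\le2s,\qquad\big|3^{-n}(m_n-\delta_n)-\tfrac12U\big|\le4s.$$

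Now $\log(h^{-2})/A\to2$ as $\varepsilon\to0$. Hence $|U_n-U|\le9s$ on $W$ for small $\varepsilon$ and all large $n$, which proves (b).

*(c) implies (a).* Denote the given profiles by $V_j$ and the Kantorovich constants by $h_j$, and put $\Lambda_j=\log(h_j^{-2})$. The defining formula extends $V_j$ subharmonically to the disc $|z|<h_j^{-2}$.

Let $J\subset W$ be a nondegenerate closed interval, and put $s_j=\max_JV_j$. On any fixed compact subset of $\mathbb C$ and for large $j$, inequality (3) with $E=J$ reads

$$V_j\le s_j+\frac{\Lambda_j-s_j}{\lambda_J}\,g_J .$$

Here $s_j\to\max_JU$, and the coefficient of $g_J$ tends to $1$. By (P4), the regularization $V$ of $\limsup_jV_j$ is subharmonic in $\mathbb C$. Since $g_J$ is continuous,

$$V\le\max_JU+g_J .$$

Shrinking $J$ to a point gives $V\le U$ on $W$, and the opposite inequality is clear. Taking $J=W$ gives $V(z)\le\log(1+|z|)+O(1)$.

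By Jensen's formula, the Riesz measure $\mu$ of $V$ has mass at most one. Let $T(z)$ be the integral in (6) for this measure. Then $T(z)\le\log(1+|z|)$, and $T$ has nonnegative mean on each circle $|z|=R\ge1$. So the circular means of $|T|$ are $O(\log R)$.

The functions $V$ and $T$ have the same Riesz measure, so $V=T+H$ with $H$ harmonic in $\mathbb C$. The circular means of the positive part of $H$ are $O(\log R)$, hence $H$ is constant. This proves (a). □

**Corollary 3.5.** *Let $\alpha_1,\dots,\alpha_k\in W$ be distinct, $k\ge2$. There is a finite-dimensional problem of the form* (5), *with $h$ as small as we wish, such that for all large $n$*

$$\|x_{\alpha_1,n}-x^*\|<\|x_{\alpha_2,n}-x^*\|<\dots<\|x_{\alpha_k,n}-x^*\| .$$

*Proof.* By interpolating and adding a constant, choose a real polynomial $q$, positive on $W$, with $q(\alpha_1)<\dots<q(\alpha_k)$. The function $U=(\deg q)^{-1}\log(q/\max_Wq)$ has the form (6). Apply Theorem 3.2(b) with $\sigma$ small. □

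**Remarks.** 1. For $F(x)=x+x^2$, fixed $n$ and $\alpha<2$, formula (7) gives $U_n(\alpha)\to\log((2-\alpha)/17)$ as $\varepsilon\to0$. So the ranking in [4] corresponds to the potential of a unit mass at $2$.

2. The power $h^{2\tau}$ in Theorem 2.3(b) is optimal. For $F(x)=x+x^2+2x^3$ and $x_0=\varepsilon$, Lemma 3.3 gives
$$x_{\alpha,1}=-\varepsilon^3(1+O(\varepsilon))(\alpha-\alpha_\varepsilon),$$
where $\alpha_\varepsilon=O(\varepsilon)$ is real. Thus the length of $E_{1,\tau}$ is asymptotic to $30(15\varepsilon^2)^\tau$.

3. Holomorphy cannot be replaced by real smoothness. Let $\chi\in C^\infty(\mathbb R)$ be supported in $(3/2,3)$ and equal to $1$ near $2$. Take
$$F(u,v)=\big(u+u^2,\ v-\varepsilon^8\chi(u/\varepsilon^3)\big),\qquad x_0=(\varepsilon,0).$$
Then $F''$ is bounded uniformly in $\varepsilon$, and $x_{\alpha,1}=((2-\alpha)\varepsilon^3+O(\varepsilon^4),0)$. So $\|x_{0,2}\|\ge\varepsilon^8$, whereas $\|x_{\alpha,2}\|=O(\varepsilon^9)$ for $1\le\alpha\le2$. The quotient $\delta_2(0)/\min_{[1,2]}\delta_2$ is at most $7/8+o(1)$, and (3) fails.

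## 4. Example

The bounds of Section 2 concern sets of weights of positive capacity. The following system shows that no such bound holds for individual weights, even when $F$ is quadratic. Let

$$F(u,v)=(u-uv,\ v+u^2),\qquad x_0=(\varepsilon,0).$$

**Theorem 4.1.** *Let $5/3\le b<2$. For all sufficiently small $\varepsilon>0$, the weights whose iteration reaches the solution $(0,0)$ in finitely many steps are dense in $[-15,b]$. Nevertheless, the R-order is exactly three for all weights in $W$ outside a set of capacity zero.*

*Proof.* Let $\alpha\in[-15,b]$. Constants may depend on $b$. The iterates are real, and we identify $(u,v)$ with $z=u+iv$.

*The iteration in polar coordinates.* Here $Q(x,x)=(-uv,u^2)$, so

$$Q(x,Q(x,x))=-\tfrac12u\,(u^2-v^2,\ 2uv)=-\tfrac12uz^2 .$$

At a point $(0,v)$ near the origin we have $d=(0,-v)$ and $Ld=0$, so $\Phi_\alpha(0,v)=0$. Thus $\Phi_\alpha=u\Psi_\alpha$, where $\Psi_\alpha$ is real analytic. By Lemma 3.3, $\Psi_\alpha=-\frac12(2-\alpha)z^2+O(|z|^3)$.

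Write $z=re^{i\varphi}$, allowing $r$ to have either sign. For small $|r|$ the iteration becomes

$$\begin{aligned}
r_{n+1}&=-\tfrac12(2-\alpha)\,r_n^3\cos\varphi_n\,\exp\big(r_nf_1(r_n,\varphi_n,\alpha)\big),\\
\varphi_{n+1}&=2\varphi_n+r_nf_2(r_n,\varphi_n,\alpha).
\end{aligned} \tag{11}$$

The real functions $f_1,f_2$ are smooth, including at $r=0$, and periodic in $\varphi$.

*The first step.* At $x_0$ we have $x_0+d=(\varepsilon^3,\varepsilon^2)/(1+2\varepsilon^2)$. Since $F$ is quadratic,

$$\Phi_0(x_0)=x_0+d-F'(x_0)^{-1}Q(d,d),\qquad\big[F'(x_0)+Q(d,\cdot)\big]\Phi_1(x_0)=Q(x_0,x_0+d).$$

The leading terms of $\Phi_0(x_0)$ and $\Phi_1(x_0)$ are therefore $(-\varepsilon^3,4\varepsilon^4)$ and $(-\frac12\varepsilon^3,\frac32\varepsilon^4)$. First coordinates are odd in $\varepsilon$ and second coordinates are even, so

$$x_{\alpha,1}=\Big(-\tfrac12(2-\alpha)\varepsilon^3+O(\varepsilon^5),\ \ \tfrac12(8-5\alpha)\varepsilon^4+O(\varepsilon^6)\Big),$$

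with remainders affine in $\alpha$. Let a prime denote differentiation in $\alpha$. We can choose polar coordinates with $r_1,r_1'=O(\varepsilon^3)$ and

$$\varphi_1=\varepsilon\,\frac{5\alpha-8}{2-\alpha}+O(\varepsilon^3),\qquad\varphi_1'=\frac{2\varepsilon}{(2-\alpha)^2}+O(\varepsilon^3). \tag{12}$$

*Density.* We claim that, for small $\varepsilon$ and all $n\ge1$,

$$|r_n|\le\varepsilon^2,\qquad|r_n'|\le\varepsilon\varphi_n',\qquad\varphi_n'\ge\frac{\varepsilon}{200}\Big(\frac32\Big)^{n-1}. \tag{13}$$

The case $n=1$ follows from (12). Put $S_n=|r_n'|+|r_n|(1+|\varphi_n'|)$. From (11) and its derivative, for a constant $K$,

$$|r_{n+1}|\le K|r_n|^3,\qquad|r_{n+1}'|\le Kr_n^2S_n,\qquad|\varphi_{n+1}'-2\varphi_n'|\le KS_n .$$

If (13) holds for $n$, then $S_n\le202\,\varepsilon\varphi_n'$. These inequalities then give (13) for $n+1$, provided that $\varepsilon$ is below a threshold independent of $n$.

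By (13), the image under $\varphi_n$ of any subinterval of $[-15,b]$ eventually has length greater than $\pi$. So the subinterval contains a weight with $\cos\varphi_n=0$. For this weight, (11) gives $x_{\alpha,n+1}=0$.

*The R-order.* Let $T=[-\varepsilon/2,\varepsilon/2]$. By (12), $\varphi_1([3/2,5/3])\supset T$. By (11) and (13), $\varphi_{n+1}=2\varphi_n+O(\varepsilon^2)$ uniformly in $n$. So if $\varphi_n$ maps a closed interval onto $T$, then $\varphi_{n+1}$ maps a closed subinterval of it onto $T$.

These nested intervals have a common point $\alpha^*$, at which $|\varphi_n|\le\varepsilon/2$ for all $n$. For this weight $r_1\neq0$, and (11) shows that $|r_{n+1}|/|r_n|^3$ stays between two positive constants. Its R-order is therefore three. By Lemma 3.3, no weight in $W$ has a smaller R-order. Theorem 2.3(c), applied to $F$ on $\mathbb C^2$, completes the proof. □
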